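# THE OPTIMAL LEARNING CURVE OF A PIPELINED ADAPTIVE ARRAY WITH GAUSSIAN SIGNALS AND LIMITED COMMUNICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best accuracy that a pipeline of $r+1$ processors can reach in adapting $d$ free array weights is determined as $d\to\infty$ and $r/d\to\alpha<\infty$. The snapshots are independent and Gaussian. The optimal weights are i.i.d., and are either normal or, when noise is present, bounded. Competing schemes may use arbitrary computation. They must read the snapshots in packets of size $o(d)$, and pass on $o(d)$ bits per snapshot with delay $r$. For each fixed $t$, the smallest mean square error after $td$ snapshots is given by a scalar delay differential equation, and a delay-compensated gradient algorithm attains it. At a fixed accuracy, the speed-up is asymptotic to $r+1$ if and only if $\alpha=0$. For normal weights without noise, the speed-up per processor tends to $W(\alpha)/\alpha$ as the accuracy is refined, where $W$ is Lambert's function. The case $r=0$ gives a sharp lower bound for all one-pass algorithms with $o(d^2)$ bits of memory.

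**Keywords.** adaptive array, pipelining, delay, learning curve, lower bound, mutual information.

**AMS subject classification.** 60G35, 93E10, 62L12, 94A15.

## 1. Introduction

An exact limit on what pipelining can achieve in a large adaptive array is established in this paper. Suppose that one processor needs $r+1$ units of time to treat one snapshot. A pipeline of $r+1$ processors accepts a snapshot at every unit of time, but each processor then works with weights that are $r$ steps old. We ask how much sooner a given accuracy is reached when the algorithm is designed as well as possible.

Let $\{y_n\}$ be the snapshots and $\{\psi_n\}$ the scalar reference signal, $n\ge0$. A prime denotes transposition. The constrained array problem [4] is

$$\text{minimize } E(x'y_n-\psi_n)^2\quad\text{subject to } x'C=\Phi. \tag{1.1}$$

With $P=I-CC^\dagger$, the pipelined algorithm of Zhu and Yin [16] reads

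$$x_{n+1}=x_n+a_nPy_{n-r}(\psi_{n-r}-y_{n-r}'x_{n-r}),\qquad x_0=\dots=x_r=C^{\dagger,\prime}\Phi'. \tag{1.2}$$

We consider independent centered Gaussian snapshots with a known nonsingular covariance. The reference is the output of an unknown feasible weight vector plus independent Gaussian noise. A known time-varying power factor common to both signals can be divided out.

Subtract $x_0'y_n$ from $\psi_n$, and whiten $Py_n$. The rest of $y_n$ has a known conditional law and can be simulated. What remains is an unconstrained problem in dimension $d=\operatorname{rank}P$, for which we keep the same letters and assume the following.

(A1) The signals satisfy

$$\psi_n=y_n'\theta+\sigma v_n,\qquad y_n\sim N(0,I_d),\quad v_n\sim N(0,1), \tag{1.3}$$

and $\theta$, the $y_n$ and the $v_n$ are mutually independent.

(A2) The coordinates of $\sqrt d\,\theta$ are i.i.d. with a law $\pi$ of mean 0 and variance 1. Either $\pi$ is normal and $\sigma\ge0$, or $\pi$ has compact support and $\sigma>0$.

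The excess mean square error of weights $x$ is now $|x-\theta|^2$. Sparse and finite-alphabet weights are covered by the second case of (A2).

Let $\mathcal M(s)$ be the minimum mean square error in estimating a variable with law $\pi$ from an observation in normal noise of variance $1/s$. For normal $\pi$, $\mathcal M(s)=1/(1+s)$. Define

$$\frac{dS_\alpha}{dt}(t)=\frac1{\sigma^2+\mathcal M(S_\alpha(t-\alpha))},\qquad S_\alpha(t)=0\ \ (t\le0),\qquad D_\alpha(t)=\mathcal M(S_\alpha(t)). \tag{1.4}$$

Our objective is to prove that $D_\alpha(t)$ is the smallest limiting error attainable from $td$ snapshots when $r/d\to\alpha$. The minimum is over the schemes of section 2, which summarize packets of $o(d)$ snapshots by $o(d)$ bits per snapshot and are otherwise arbitrary.

Earlier work on delay mostly concerns particular algorithms or orders of magnitude. Almost sure convergence of a truncated form of (1.2) was proved in [16] for fixed $r$ and very general signals. There the gain from pipelining was measured by counting iterations. Stability of delayed LMS was studied in [8]. Tight rates for delayed gradient descent, and a lower bound for span methods with exact gradients, were obtained in [1]. A momentum method matching that lower bound up to logarithms appears in [7].

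Without delay, curves of the type (1.4) were derived for Bayesian on-line algorithms by methods of statistical physics [9], [13]. Optimality of message passing among first order methods with a bounded number of iterations was proved in [2], [10]. For arbitrary algorithms with subquadratic memory, it was shown in [14] that order $d\log\log(1/\epsilon)$ samples are needed for accuracy $\epsilon$. The recent preprint [11] obtains $2^{-16}d\log_2(1/\epsilon)$ for angular accuracy in the noiseless problem, uniformly in $\epsilon\le1/10$. Our result is for fixed accuracy, but it gives the exact constant and the whole learning curve, and it allows noise, non-normal weights and delay. To our knowledge, no exact bound of this kind has been published for pipelined schemes.

The proof shows that a short summary of a packet says almost nothing about $\theta$ beyond what the gradient of that packet says. It uses independent draws from a posterior law, a standard device in Bayesian inference. The product of successive distances that arises is akin to the determinant in Drury's estimates for $k$-plane transforms [3].

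Section 2 describes the competing schemes and the optimal algorithm. Section 3 bounds the information in one summary. Optimality and the speed-up are derived in section 4, and section 5 contains further remarks.

## 2. Algorithms with delay

Fix integers $b\ge1$, $m\ge1$ and $\ell\ge0$, and let $r=\ell b$. Packet $j\ge1$ consists of the snapshots with $(j-1)b\le n<jb$. Its $y_n'$ are the rows of a matrix $Y_j$, and its $\psi_n$ form a vector $\Psi_j$. Put $j^-=\max(j-1-\ell,0)$.

A *$(b,m,r)$-scheme* produces reports $R_j$ and estimates $\hat x_j$ by

$$R_j=f_j(R_1,\dots,R_{j^-},Y_j,\Psi_j),\qquad \hat x_j=h_j(R_1,\dots,R_j), \tag{2.1}$$

where each $R_j$ takes at most $2^m$ values. The maps $f_j,h_j$ are arbitrary measurable functions. They may depend on $\pi$, $\sigma$ and a shared random seed independent of $\theta$ and the signals. Both $R_j$ and $\hat x_j$ become available at time $jb+r$.

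Remark: Two examples show the scope of (2.1).

(a) Let the processors of a pipeline add increments to common fixed-point registers of total length $m$, as in (1.2). An increment may be any function of the registers and of one snapshot. If the copy of the registers read by the processors is refreshed once per packet, we have a $(b,m,r)$-scheme, with $R_j$ the total increment of packet $j$. When $m=O(d\log d)$, the conditions $b=o(d)$ and $m=o(bd)$ hold whenever $\log d\ll b\ll d$.

(b) Any one-pass algorithm with $m$ bits of memory is a $(b,m,0)$-scheme for every $b$. The report is the content of its memory at the end of the packet.

We next describe the optimal scheme. Let

$$V_j=\sigma^2+\mathcal M(S_{j^-}),\qquad s_j=\frac b{dV_j},\qquad S_j=S_{j-1}+s_j,\qquad S_0=0. \tag{2.2}$$

A *Gaussian observation of precision $s$* is a vector $s\theta+\sqrt{s/d}\,N$, with $N$ standard normal and independent of $\theta$. For several such observations with independent noises, the sum is a sufficient statistic and the precisions add. Let $\Gamma_j$ be the posterior mean of $\theta$ as a function of a Gaussian observation of precision $S_j$. It acts coordinate by coordinate. The algorithm is

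$$\omega_j=\hat x_{j^-}+\frac1bY_j'(\Psi_j-Y_j\hat x_{j^-}), \tag{2.3a}$$

$$\hat x_j=\Gamma_j\Big(\sum_{i\le j}s_iR_i\Big),\qquad \hat x_0=0, \tag{2.3b}$$

where $R_j$ is $\omega_j$ rounded to the grid $d^{-1}\mathbb Z^d$. If $|\omega_j|>d^2$, an overflow symbol is reported instead, and $\hat x_i=0$ for all $i\ge j$.

For $d\ge3$, a report fits in $4d\log_2d$ bits. In the model (1.3), the cost is $O(d)$ operations per snapshot and $d$ evaluations of a scalar function per packet.

For normal $\pi$, the map $\Gamma_j$ is division by $1+S_j$, and there is a version without packets:

$$x_{n+1}=x_n+a_n\Big(y_{n-r}(\psi_{n-r}-y_{n-r}'x_{n-r})-(x_n-x_{n-r})\Big), \tag{2.4a}$$

$$\frac1{e_{n+1}}=\frac1{e_n}+\frac1{(d+1)e_{n-r}+d\sigma^2},\qquad a_n=1-\frac{e_{n+1}}{e_n}, \tag{2.4b}$$

with $x_n=0$ and $e_n=1$ for $n\le r$. It differs from (1.2) by the last term of (2.4a). This is a delay compensation of the kind used in [15], with the Hessian replaced by its mean.

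For later use we record some properties of $\mathcal M$. Put $B=1$ if $\pi$ is normal, and $B=a^2$ if $\pi$ is supported in $[-a,a]$. Given Gaussian observations, the coordinates of $\sqrt d\,\theta$ are independent and sub-Gaussian about their means with variance proxy $B$. In the bounded case this is Hoeffding's lemma. The derivative of a coordinate of $\Gamma_j$ is a posterior variance, so $\Gamma_j$ is $B$-Lipschitz.

By [6], $-d\mathcal M/ds$ is the mean of the squared posterior variance. Thus $\mathcal M$ is Lipschitz and strictly decreasing, and $0<\mathcal M(s)\le1/(1+s)$. In both cases of (A2),

$$s\mapsto(\sigma^2+\mathcal M(s))^{-1}\ \text{ is increasing and globally Lipschitz.} \tag{2.5}$$

Hence (1.4) has a unique global solution, and (2.2) is its Euler approximation with step $b/d$. Moreover, for $jb\le Td$, we have $S_j\le \bar S$ for a constant $\bar S$ that depends only on $\pi,\sigma,T$.

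## 3. The information in one report

The estimate of this section is reached through three lemmas. Fix $T$. The letter $K$ denotes positive constants depending only on $\pi,\sigma,T$, and "small enough" refers to thresholds of the same kind. We take $d\ge16$.

Mutual information $I$ and differential entropy $h$ are measured in nats. Besides the chain rule and the maximum entropy property of the normal law, we use the following facts; see [12], and [5] for the last one.

* For probability laws $Q_1,Q_0$, $\ E_{Q_1}f\le \mathrm{KL}(Q_1\|Q_0)+\log E_{Q_0}e^f$ (Donsker–Varadhan).
* Mutual information is lower semicontinuous under weak convergence.
* If $Z_\gamma=\sqrt\gamma\,z+N$, where $E|z|^2<\infty$ and $N$ is standard normal and independent of $(z,F)$, then

$$I(z;Z_\gamma|F)=\frac12\int_0^\gamma E|z-E(z|Z_s,F)|^2\,ds. \tag{3.1}$$

Throughout this section, $U$ is a list of Gaussian observations with independent noises and total precision $S\le\bar S$. The random element $F$ contains $U$ and possibly other information. Put

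$$z=\theta-E(\theta|U),\qquad D=\mathcal M(S),\qquad V=\sigma^2+D,\qquad X=I(\theta;F|U),$$

and assume $X<\infty$. The coordinates of $z$ are i.i.d., and by section 2,

$$E(e^{\lambda'z}|U)\le e^{B|\lambda|^2/(2d)}\qquad(\lambda\in\mathbb R^d), \tag{3.2a}$$

$$E|z|^2=D,\qquad \operatorname{Var}|z|^2\le K/d,\qquad 1/K\le V\le K. \tag{3.2b}$$

**Lemma 3.1.** *Let $\Xi$ be a random element with $J=I(z;\Xi|U)<\infty$. Then*

$$E|E(z|\Xi,U)|^2\le 2BJ/d. \tag{3.3}$$

*If $L$ is a subspace determined by $\Xi$, of dimension at most $q$ with $1\le q\le d/2$, and $\delta=\operatorname{dist}(z,L)$, then*

$$\log V-E\log(\sigma^2+\delta^2)\le K(q+J)/d. \tag{3.4}$$

Proof: We apply the Donsker–Varadhan inequality to the laws of $z$ given $(\Xi,U)$ and given $U$. Their mean divergence is $J$. Let $\bar z=E(z|\Xi,U)$. The choice $f(z)=(d/B)\bar z'z$, together with (3.2a), gives (3.3).

For (3.4), put $c=\sigma^2$ if $\sigma>0$, and $c=V/4$ if $\sigma=0$. Then $1/K\le c\le V$. Let $\Pi$ be the projection on $L$, and let

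$$w=\sigma^2+|z|^2,\qquad w_1=\max(w,c),\qquad w_2=\max(\sigma^2+\delta^2,c).$$

We have $\log(w_1/w_2)\le|\Pi z|^2/c$, and

$$\log\frac V{w_1}\le\frac{V-w_1}V+\frac{(V-w_1)^2}{Vw_1}\le\frac{V-w}V+\frac{(V-w)^2}{c^2}.$$

Taking expectations and using (3.2b),

$$E\log\frac V{\sigma^2+\delta^2}\le\frac Kd+\frac1cE|\Pi z|^2+E\log^+\frac c{\sigma^2+\delta^2}. \tag{3.5}$$

For a fixed subspace and an independent standard normal vector $g$, (3.2a) yields

$$E\big(e^{d|\Pi z|^2/(4B)}\,\big|\,U\big)=E\big(e^{\sqrt{d/(2B)}\,g'\Pi z}\,\big|\,U\big)\le Ee^{|\Pi g|^2/4}\le2^{q/2}.$$

For the random subspace $L$, the Donsker–Varadhan inequality therefore gives $E|\Pi z|^2\le4B(J+q)/d$.

The last term of (3.5) vanishes if $\sigma>0$. If $\sigma=0$, then $z\sim N(0,VI/d)$ is independent of $U$. For a fixed subspace, $d\delta^2/V$ is chi-square with $k\ge d/2$ degrees of freedom. With $p=\lfloor d/8\rfloor$,

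$$E(c/\delta^2)^p=(d/4)^p\prod_{i=1}^p(k-2i)^{-1}\le1.$$

By the same inequality, the last term of (3.5) is at most $(J+\log2)/p$. This proves (3.4). ∎

Now let $Y$ be a $b\times d$ matrix and $v$ a $b$-vector, with independent standard normal entries independent of $(\theta,F)$. The residual of this new packet is

$$u=Yz+\sigma v.$$

If $\sigma=0$, the pair $(Y,u)$ carries infinite information about $z$. The next lemma shows that a short message can retain only about half a nat per snapshot.

**Lemma 3.2.** *Let $M$ be a random vector for which*

$$\mu=I(Y,u;M|F),\qquad \nu=I(z;M|Y,u,F)$$

*are finite. If $b/d$ is small enough and $q$ is an integer with $2\le q\le d/2$, then*

$$I(z;M|F)\le\frac{bD}{2V}+K\frac bd(X+b+q)+\frac{2\mu}q+2\nu. \tag{3.6}$$

Proof: Write $I_0=I(z;M|F)$, and note that $I_0\le\mu+\nu$. To keep all entropies finite, let $\tilde u=u+\tau v^*$, where $\tau>0$ and $v^*$ is a new standard normal vector. Put

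$$\varsigma^2=\sigma^2+\tau^2,\qquad\rho=\frac D{D+\varsigma^2},\qquad\nu_\tau=I(z;M|Y,\tilde u,F).$$

Let $\varphi$ be the $N(0,\varsigma^2I_b)$ density and $h_0$ its entropy. Put $h_1=h(\tilde u|Y,F)$. Then

$$h_0\le h_1\le\frac b2\Big(1+\log\big(2\pi(V+\tau^2)\big)\Big). \tag{3.7}$$

Expanding $I(z;M,Y,\tilde u|F)$ in two ways gives

$$I_0=h_1-h_0+\nu_\tau-I(z;Y,\tilde u|M,F). \tag{3.8}$$

We need a lower bound for the last information.

Given $(F,M,Y,\tilde u)$, draw $z_1,\dots,z_q$ independently from the conditional law of $z$. Each $z_k$ has the same joint law with $(F,M,Y,\tilde u)$ as $z$. Write $z_{<k}=(z_1,\dots,z_{k-1})$, and put

$$J_k=I(z_k;z_{<k}|M,F),\qquad\delta_k=\operatorname{dist}(z_k,\operatorname{span}z_{<k}).$$

By conditional independence,

$$I(z;Y,\tilde u|M,F)=I(z_k;Y,\tilde u,z_{<k}|M,F)=J_k+I(z_k;Y,\tilde u|z_{<k},M,F).$$

In particular, $J_k$ is finite. Summing over $k$,

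$$qI(z;Y,\tilde u|M,F)=\sum_{k=2}^qJ_k+I(z_1,\dots,z_q;Y,\tilde u|M,F). \tag{3.9}$$

Let $p_0$ be the density of $Y$. As a trial density for $(Y,\tilde u)$ given $z_1,\dots,z_q$, take

$$p(Y,\tilde u)=\frac1{\mathcal N}\,p_0(Y)\,\varphi(\tilde u-Yz_1)\prod_{k=2}^q\varphi(\rho\tilde u-Yz_k).$$

To bound the normalizing constant, fix $\tilde u$ and the $z_k$. Under $p_0$, the vector $Yz_k$ given $Yz_1,\dots,Yz_{k-1}$ is normal with covariance $\delta_k^2I_b$. The conditional mean of the $k$th factor is thus a value of a normal density with covariance $(\varsigma^2+\delta_k^2)I_b$. Bound it by the maximum of that density, successively for $k=q,\dots,2$, and then integrate over $\tilde u$. This gives

$$\mathcal N\le\prod_{k=2}^q\big(2\pi(\varsigma^2+\delta_k^2)\big)^{-b/2}. \tag{3.10}$$

Under the true law, $-E\log\varphi(\tilde u-Yz_1)=h_0$. Also

$$E|\rho\tilde u-Yz_k|^2=b\big((1-\rho)^2D+\rho^2\varsigma^2\big)=b\rho\varsigma^2,$$

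so that $-E\log\varphi(\rho\tilde u-Yz_k)=h_0-b(1-\rho)/2$. Furthermore,

$$h(Y,\tilde u|M,F)\ge h(Y)+h_1-\mu.$$

The conditional entropy of $(Y,\tilde u)$ given $M$, $F$ and the $z_k$ is at most $-E\log p$. By (3.10), the last term of (3.9) is therefore at least

$$h_1-\mu-qh_0+\frac b2\sum_{k=2}^q\Big(1-\rho+E\log\big(2\pi(\varsigma^2+\delta_k^2)\big)\Big).$$

Insert this in (3.9) and (3.8). The terms in $h_0$ cancel, and $h_1$ is left with the coefficient $q-1$. By (3.7),

$$qI_0\le\sum_{k=2}^q\Big[\frac b2\Big(\rho+\log(V+\tau^2)-E\log(\sigma^2+\delta_k^2)\Big)-J_k\Big]+\mu+q\nu_\tau. \tag{3.11}$$

Now apply (3.4) to $z_k$, with $\Xi=z_{<k}$. Since

$$I(z_k;z_{<k}|U)\le I(z_k;F,M,z_{<k}|U)=X+I_0+J_k,$$

we obtain, with $\beta=Kb/d$,

$$\frac b2\big(\log V-E\log(\sigma^2+\delta_k^2)\big)\le\beta(q+X+I_0+J_k).$$

We may assume $\beta\le1/2$. The $J_k$ then enter (3.11) with negative coefficients and can be dropped. As $\rho\le D/V$,

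$$I_0\le\frac{bD}{2V}+\frac b2\log\Big(1+\frac{\tau^2}V\Big)+\beta(q+X+I_0)+\frac\mu q+\nu_\tau. \tag{3.12}$$

Finally,

$$\nu_\tau\le I(z,u;M|Y,\tilde u,F)=\mu+\nu-I(Y,\tilde u;M|F).$$

Lower semicontinuity, applied for each value of $F$, and Fatou's lemma give $\limsup_{\tau\to0}\nu_\tau\le\nu$. Let $\tau\to0$ in (3.12), and use $(1-\beta)^{-1}\le1+2\beta\le2$. This yields (3.6). ∎

The next lemma finds an exactly normal vector inside the gradient $Y'u$. In it, $z$ is any fixed vector. It will be applied conditionally.

**Lemma 3.3.** *Suppose that $w=\sigma^2+|z|^2>0$. Let $\xi\sim N(0,1)$ be independent of $(Y,v)$, and put*

$$\chi=\frac{|u|}{\sqrt w},\qquad H=\frac{Y'u}{|u|},\qquad N=H-(\chi-\xi)\frac z{\sqrt w}. \tag{3.13}$$

*Then $N\sim N(0,I_d)$ is independent of $u$. Moreover, $\chi^2$ is chi-square with $b$ degrees of freedom, and $E(\chi-\sqrt b)^2\le2$.*

Proof: We have $u\sim N(0,wI_b)$. Given $u$, the rows of $Y$ are independent and normal, with means $u_iz'/w$ and covariance $I-zz'/w$. Thus $H$ is conditionally normal with mean $\chi z/\sqrt w$ and the same covariance. The term $\xi z/\sqrt w$ restores the covariance to $I$. The last assertion follows from $(\chi-\sqrt b)^2\le(\chi^2-b)^2/b$. ∎

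Return to $z=\theta-E(\theta|U)$, and let $b\ge2$. Put

$$\eta=b^{-1/2},\qquad \Delta=\frac bd+\Big(\frac{m+d\log b}{bd}\Big)^{1/2}. \tag{3.14}$$

With $N$ from (3.13) and a new standard normal vector $N^*$, define

$$Z=\sqrt{(1-\eta)b/V}\;z+\sqrt{1-\eta}\,N+\sqrt\eta\,N^*. \tag{3.15}$$

The noise in (3.15) is standard normal and independent of $(\theta,F)$. It is, however, strongly correlated with the packet.

**Theorem 3.4.** *Assume (A1) and (A2). Let $R$ be a function of $(F,Y,u)$ with at most $2^m$ values. If $\Delta$ is small enough, then*

$$I(\theta;R|Z,F)\le Kb\,(\Delta+X/d). \tag{3.16}$$

Remark: Lemma 3.2 limits the information in $R$ and $Z$ together. The vector $Z$ alone nearly reaches that limit, so little is left for $R$.

Proof: Apply Lemma 3.2 to $M=(R,Z)$. Since $E|Z|^2\le d+b\le2d$,

$$\mu\le m+h(Z)-h(\sqrt\eta\,N^*)\le m+\frac d2\log\frac2\eta\le m+d\log b.$$

By (3.13),

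$$Z=\sqrt{1-\eta}\,H+\sqrt{1-\eta}\,\big(\sqrt{bw/V}-\chi+\xi\big)\frac z{\sqrt w}+\sqrt\eta\,N^*.$$

Both $R$ and $H$ are functions of $(F,Y,u)$. Hence $\nu$ is at most the mean divergence of the law of $Z$ given $(z,\xi,F,Y,u)$ from $N(\sqrt{1-\eta}\,H,\eta I)$. By (3.2b), $E(\sqrt{w/V}-1)^2\le K/d$. Together with Lemma 3.3, this gives

$$\nu\le\frac1{2\eta}E\big(\sqrt{bw/V}-\chi+\xi\big)^2\le K\sqrt b\le Kb\Delta.$$

Take $q=\lceil d\Delta\rceil$. Then $2\le b\le q\le d/2$ and $\mu/q\le b\Delta$. So (3.6) becomes

$$I(z;R,Z|F)\le\frac{bD}{2V}+Kb(\Delta+X/d). \tag{3.17}$$

Next use (3.1) with $\gamma=(1-\eta)b/V$. For $s\le\gamma$ we have $I(z;F,Z_s|U)\le X+sD/2\le X+b/2$. By (3.3), the integrand in (3.1) is at least $D-2B(X+b/2)/d$. Therefore

$$I(z;Z|F)\ge\frac{bD}{2V}-Kb(\Delta+X/d). \tag{3.18}$$

Subtract (3.18) from (3.17). Since $z$ and $\theta$ determine each other given $F$, the result is (3.16). ∎

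## 4. Optimality

**Theorem 4.1.** *Assume (A1) and (A2). If $2\le b\le d$ and $jb\le Td$, then every $(b,m,r)$-scheme satisfies*

$$E|\hat x_j-\theta|^2\ge\mathcal M(S_j)-K\Delta, \tag{4.1}$$

*with $S_j$ given by (2.2) and $\Delta$ by (3.14). The constant $K$ depends only on $\pi,\sigma,T$.*

Proof: By conditioning on the seed, we may take the scheme to be deterministic. We may also take $\Delta$ small, since $\mathcal M\le1$. We first attach a Gaussian observation to each packet, and then show that the reports add little to these observations.

(1) Define $\tilde V_j,\tilde s_j,\tilde S_j$ as in (2.2), but with $\tilde s_j=(1-\eta)b/(d\tilde V_j)$. By (2.5) and induction, $\tilde S_j\le S_j$.

Suppose that Gaussian observations $U_1,\dots,U_{j-1}$ of precisions $\tilde s_1,\dots,\tilde s_{j-1}$ have been constructed. Apply section 3 to packet $j$, with

$$U=U_{\le j^-},\qquad F=(U_{\le j^-},R_{\le j^-}),\qquad u=\Psi_j-Y_jE(\theta|U),$$

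and with new variables $\xi,N^*$. From the resulting vector $Z$, form

$$U_j=\tilde s_jE(\theta|U)+\sqrt{\tilde s_j/d}\;Z.$$

By (3.15) and Lemma 3.3, $U_j$ is a Gaussian observation of precision $\tilde s_j$. Its noise is independent of $\theta$ and of all variables attached to earlier packets. Given $F$, the vectors $U_j$ and $Z$ determine each other, and $R_j$ is a function of $(Y_j,u)$.

(2) Let $X_j=I(\theta;R_{\le j}|U_{\le j})$. This is finite, and $X_0=0$. By the chain rule,

$$X_j=I(\theta;R_{<j}|U_{\le j})+I(\theta;R_j|R_{<j},U_{\le j}). \tag{4.2}$$

Given $\theta$, the vector $U_j$ is independent of $(R_{<j},U_{<j})$. So the first term is at most $I(\theta,U_j;R_{<j}|U_{<j})=X_{j-1}$.

Let $G$ consist of the pairs $(R_i,U_i)$ with $j^-<i<j$. These belong to the packets still in the pipeline. The pair $(R_j,U_j)$ is a function of $\theta$, $F$ and new independent variables, so it is independent of $G$ given $(\theta,F)$. The second term of (4.2) thus satisfies

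$$I(\theta;R_j|F,G,U_j)\le I(\theta,G;R_j|F,U_j)=I(\theta;R_j|F,U_j).$$

Theorem 3.4 now gives

$$X_j\le X_{j-1}+K\frac bd\,(d\Delta+X_{j^-}).$$

Hence $d\Delta+\max_{i\le j}X_i$ grows by a factor of at most $1+Kb/d$ at each step. It follows that $X_j\le e^{KT}d\Delta$.

The estimate $\hat x_j$ cannot be better than $E(\theta|R_{\le j},U_{\le j})$. By (3.3), with $U=U_{\le j}$ and $\Xi=R_{\le j}$,

$$E|\hat x_j-\theta|^2\ge\mathcal M(\tilde S_j)-2BX_j/d\ge\mathcal M(S_j)-K\Delta.\qquad∎$$

**Theorem 4.2.** *Assume (A1) and (A2). If $b\le d$ and $jb\le Td$, then algorithm (2.3) satisfies*

$$E|\hat x_j-\theta|^2\le\mathcal M(S_j)+K/\sqrt b. \tag{4.3}$$

Proof: First run the algorithm without the overflow rule. Apply Lemma 3.3 to packet $j$, conditionally on $\theta$ and the past, with $z=\theta-\hat x_{j^-}$. Here $w>0$ a.s., since $\hat x_{j^-}$ takes countably many values and $\theta$ has a density when $\sigma=0$. We obtain standard normal vectors $N_j$, independent of one another and of $\theta$, such that

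$$\omega_j=\theta+\sqrt{V_j/b}\;N_j+\zeta_j,$$

$$\zeta_j=\frac1{\sqrt b}\Big(\frac{\sqrt w\,\chi}{\sqrt b}-\sqrt{V_j}\Big)N_j+\Big(\frac{\chi^2-\chi\xi}b-1\Big)z.$$

The $\zeta_j$ are martingale differences. The coefficient of $z$ has conditional second moment $3/b$, and $N_j$ is independent of $(w,\chi)$. Lemma 3.3 therefore gives

$$E|\zeta_j|^2\le K\frac db\Big(E\big(\sqrt w-\sqrt{V_j}\big)^2+\frac1b\Big). \tag{4.4}$$

The vector $U_j^\circ=\sum_{i\le j}s_i(\theta+\sqrt{V_i/b}\,N_i)$ is a Gaussian observation of precision $S_j$. Put

$$x_j^\circ=\Gamma_j(U_j^\circ),\qquad\kappa_j=E\Big|\sum_{i\le j}s_iR_i-U_j^\circ\Big|^2.$$

Then $E|x_j^\circ-\theta|^2=\mathcal M(S_j)$ and $E|\hat x_j-x_j^\circ|^2\le B^2\kappa_j$.

The function $\sqrt{\sigma^2+|z|^2}$ is 1-Lipschitz in $z$, and (3.2b) holds for $\theta-x^\circ_{j^-}$. Hence $E(\sqrt w-\sqrt{V_j})^2\le K(\kappa_{j^-}+1/d)$. Each rounding error has norm at most $d^{-1/2}$, and $s_i\le Kb/d$. By orthogonality of the $\zeta_i$ and (4.4),

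$$\kappa_j\le2\sum_{i\le j}s_i^2E|\zeta_i|^2+\frac{2S_j^2}d\le K\frac bd\sum_{i\le j}\kappa_{i^-}+\frac Kb.$$

Gronwall's inequality gives $\kappa_j\le K/b$, and (4.3) follows for this run.

These bounds also give $E|\omega_j|^2\le Kd$. An overflow among the first $Td/b$ packets thus has probability at most $K/d^2$. Until an overflow occurs the two runs agree, and afterwards the error is $|\theta|^2$. Since $E|\theta|^4\le K$, the overflow rule adds at most $K/d$. ∎

**Theorem 4.3.** *Assume (A1) and (A2), and let $d\to\infty$ with*

$$r/d\to\alpha<\infty,\qquad b\to\infty,\qquad b/d\to0,\qquad m/(bd)\to0. \tag{4.5}$$

*If $jb/d\to t<\infty$, then every sequence of $(b,m,r)$-schemes satisfies*

$$\liminf E|\hat x_j-\theta|^2\ge D_\alpha(t).$$

*If $m\ge4d\log_2d$, then (2.3) is such a scheme, and its error tends to $D_\alpha(t)$.*

*In particular, one-pass algorithms with $o(d^2)$ bits of memory have error at least $D_0(t)-o(1)$ after $\lfloor td\rfloor$ snapshots.*

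Proof: Under (4.5), $\Delta\to0$. By (2.5), the Euler approximation $S_j$ tends to $S_\alpha(t)$. Theorems 4.1 and 4.2 give the first two assertions.

For the last one, use example (b) of section 2 with $b=\lceil\sqrt{m+d}\,\rceil$. Let the final report be the content of the memory after $\lfloor td\rfloor$ snapshots. ∎

Remark: For normal $\pi$ and $\sigma=0$, $D_0(t)=e^{-t}$. Subquadratic memory thus forces $(1-o(1))\,d\log(1/\epsilon)$ snapshots for a fixed mean square error $\epsilon$. This is the number used by normalized LMS, whose error is $(1-1/d)^n$.

We can now measure the gain from pipelining. Fix $0<\epsilon<1$, and let $t_\alpha(\epsilon)$ solve $D_\alpha(t)=\epsilon$. A single processor runs the best $(b,m,0)$-scheme, but accepts one snapshot every $r+1$ units of time. The pipeline runs the best $(b,m,r)$-scheme at one snapshot per unit. The *speed-up* is the ratio of the times at which they reach error $\epsilon$.

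**Corollary 4.4.** *Assume (A1), (A2), (4.5) and $m\ge4d\log_2d$. The speed-up divided by $r+1$ tends to*

$$\mathcal E(\alpha,\epsilon)=\frac{t_0(\epsilon)}{t_\alpha(\epsilon)+\alpha}. \tag{4.6}$$

*This equals 1 if $\alpha=0$, and is less than 1 if $\alpha>0$. For $\alpha>0$ the following hold.*

*(i) If $\pi$ is normal and $\sigma=0$, then $\mathcal E(\alpha,\epsilon)\le W(\alpha)/\alpha$, with equality in the limit $\epsilon\to0$. Here $W(\alpha)e^{W(\alpha)}=\alpha$.*

*(ii) If $\sigma>0$, then $\mathcal E(\alpha,\epsilon)\to1$ as $\epsilon\to0$.*

Proof: The function $D_\alpha$ is continuous and decreases strictly from 1 to 0. By Theorem 4.3, the two times are $(r+1)d(t_0+o(1))$ and $d(t_\alpha+\alpha+o(1))$. This gives (4.6). By (2.5), $S_\alpha$ is a subsolution of the equation for $S_0$. So $S_\alpha\le S_0$ and $t_\alpha\ge t_0$.

In case (i), $p=1/D_\alpha$ satisfies $\dot p(t)=p(t-\alpha)$, with $p=1$ on $[-\alpha,0]$. The number $\lambda=W(\alpha)/\alpha$ solves $\lambda=e^{-\lambda\alpha}$. The bounds

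$$e^{\lambda t}\le p(t)\le e^{\lambda(t+\alpha)}$$

hold on $[-\alpha,0]$, and extend to all $t\ge0$ by integration over successive intervals of length $\alpha$. Since $t_0=\log(1/\epsilon)$, they give $t_0/\lambda\le t_\alpha+\alpha\le t_0/\lambda+\alpha$.

In case (ii), $S_\alpha(t)/t\to1/\sigma^2$ for every $\alpha\ge0$, and $\mathcal M^{-1}(\epsilon)\to\infty$ as $\epsilon\to0$. Thus $t_\alpha(\epsilon)\sim\sigma^2\mathcal M^{-1}(\epsilon)$. ∎

If its weights are refreshed at every step, algorithm (1.2) falls outside (4.5). The curve for normal $\pi$ bounds it nevertheless, by a direct argument.

**Proposition 4.5.** *Assume (A1) and (A2), with $\pi$ normal. Let*

$$x_n=\sum_{k<n-r}A_{nk}\,y_k(\psi_k-y_k'x_k),$$

*where the $A_{nk}$ are deterministic matrices. If $d\to\infty$, $r/d\to\alpha<\infty$ and $(n-r)/d\to t\in[0,\infty)$, then $\liminf E|x_n-\theta|^2\ge D_\alpha(t)$. For algorithm (2.4), $E|x_n-\theta|^2=e_n\to D_\alpha(t)$.*

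Proof: Let $E_n=E|x_n-\theta|^2$. Write $x_k+y_k(\psi_k-y_k'x_k)=\theta+\zeta_k$, where

$$\zeta_k=(y_ky_k'-I)(\theta-x_k)+\sigma v_ky_k.$$

Given $\theta$, the $\zeta_k$ are martingale differences, and

$$E\zeta_k\zeta_k'=(\sigma^2+E_k)I+E(\theta-x_k)(\theta-x_k)'. \tag{4.7}$$

By induction, $x_n$ is a deterministic linear function of the vectors $\theta+\zeta_k$, $k<n-r$. Dropping the last term of (4.7) can only lower the error of such a function. Since $E\theta\theta'=I/d$, the formula for the best linear estimate gives

$$\frac1{E_n}\le1+\sum_{k<n-r}\frac1{d(\sigma^2+E_k)}.$$

Induction now yields $E_{j+r}\ge\mathcal M(S_j)$, where $S_j$ is (2.2) with $b=1$.

For (2.4), $x_{n+1}-\theta=(1-a_n)(x_n-\theta)+a_n\zeta_{n-r}$, and the two terms are orthogonal. By (4.7) and (2.4b), $E_n=e_n$. The same induction shows that $e_{j+r}\le\mathcal M(S_j)$ when $S_j$ is computed with $d+1$ in place of $d$. Both Euler approximations tend to $S_\alpha(t)$. ∎

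## 5. Conclusion

We close with some remarks on the meaning and the limits of these results.

(1) For the signals and schemes considered here, the gain obtained in [16] by counting iterations is a true gain in time to a given accuracy when $r=o(d)$. It is also recovered, for any fixed $\alpha$, at errors far below the noise level. Without noise, the speed-up at high accuracy is $dW(r/d)$, which grows only logarithmically in $r/d$. With as many processors as weights, it is $W(1)=0.567\ldots$ times the number of processors.

(2) The compensation term in (2.4a) matters. In (1.2) with a constant gain $a>0$, the mean error given $\theta$ is a multiple of $\theta$, with generating function $1/(1-\lambda+a\lambda^{r+1})$ up to sign. The derivative of $\lambda^{r+1}-\lambda^r+a$ vanishes at $r/(r+1)$. By the Gauss–Lucas theorem, this polynomial has a root of at least that modulus. So the mean square error decays at an exponential rate of at most $2/r$ per snapshot. For $\sigma=0$ and $r/d\to\alpha>0$, (2.4b) gives a rate asymptotic to $W(\alpha)/r$, and $W$ is unbounded.

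(3) Some restriction on packets and reports is unavoidable. If $\sigma=0$, a single packet of $d$ snapshots determines $\theta$. If the reports are long enough to carry the snapshots themselves, the receiver can solve the least squares problem directly.

(4) The constant in Theorem 4.1 depends on $T$, so the limits in Corollary 4.4 are taken first in $d$ and then in $\epsilon$. The lower bound remains valid if the scheme is not told the covariance, but our algorithm attains it only after whitening. The exact curve for an unknown covariance, or for snapshots correlated in time, is not determined here.
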